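# Deterministic versus Random Patience Times in a Repairable System with Any Number of Spare Units and Two Types of Repairers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-unit system has $s$ spare units on cold standby. A failed unit goes to a regular repairer. A faster expert, paid per trip and per hour, takes over when a patience time expires or the system goes down. Lifetimes and expert repair times are exponential.

When regular repair times are also exponential and some policy is profitable, we maximize the limiting profit per unit time $\omega$ over all patience time distributions and all rules for dismissing the expert. For every $s$, the maximum is attained by a deterministic patience time, with the expert leaving once the number of failed units is at or below a fixed level. For $s\ge2$, every random patience time used with such a level can be replaced by a deterministic one with a suitable, possibly randomized, level. The replacement strictly raises the limiting availability $A_\infty$ and, under an explicit cost condition, also $\omega$.

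We then let the regular repair time have any positive continuous hazard rate bounded by a constant below the expert's rate, with one expert repair per visit. A deterministic patience time is optimal for all $s$, all failure rates and all costs in an explicit range if and only if that hazard rate is nonincreasing.

## 1 Introduction

Consider a plant that depends on one pump and stocks several spares. Its own mechanic is cheap but slow. An outside specialist is fast, but she bills for every trip and every hour. The manager must decide how long to wait for the mechanic before calling her, and how long to keep her once she has come.

Andalib and Sarkar [1] study this system with two spares and exponential life- and repair times. The waiting period is either a deterministic patience time (DPT) or an exponential random patience time (RPT). The expert either repairs every failed unit before leaving (multiple repair by expert, MRE) or repairs just one (single repair by expert, SRE). Their numerical comparison of these four models favors a well-chosen DPT.

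That comparison leaves three questions. Can some other patience time distribution, or some other rule for the expert's departure, do better? Does the answer depend on the number of spares? Does it survive when repair times are not exponential?

We keep exponential lifetimes and expert repair times, assume the expert is the faster repairer, and allow any number $s$ of spares. From now on, RPT means any patience time that is not constant. We prove the following.

1. **The optimal policy (Theorem 4.6).** Suppose regular repair times are exponential and some policy is profitable. Among all patience time distributions and departure rules, profit is maximized by a DPT with a *level rule*, under which the expert leaves when at most $m$ units are failed. MRE and SRE are the extreme levels.
2. **A simultaneous improvement (Theorem 4.3).** In the same exponential model with $s\ge2$, every RPT with a level rule has strictly lower availability than some DPT with a suitable, possibly randomized, level. This DPT policy does not depend on the costs. It also has strictly higher profit for all costs satisfying (3.4).
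3. **A characterization (Theorem 4.7).** Consider SRE, and regular repair times with a positive continuous hazard rate bounded by a constant below the expert's rate. A DPT is optimal for every $s$, every failure rate and all costs satisfying (4.6) exactly when the regular repair time has decreasing failure rate (DFR).

Section 2 reviews related work, and Section 3 sets up the model. Section 4 proves the three theorems. Section 5 treats one and two spares, and gives a two-spare system in which a coin toss beats every DPT. Section 6 states what remains open.

## 2 Literature Review

Kumar, Gupta and Taneja [2] study a one-spare system with two repairers and a patience time. Sridharan and Mohanavadivu [3] also call the expert upon system failure. Bieth, Hong and Sarkar [4] treat the four models with one spare, allowing general distributions. Andalib and Sarkar add a second spare [1] and a second repair facility [5]. These papers evaluate and compare prescribed policies.

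Luby, Sinclair and Zuckerman [6] and Pal and Reuveni [7] show that a fixed restart time minimizes the mean completion time of one task, whatever its distribution. Bonomo, Pal and Reuveni [8] carry this advantage over to the mean length of an M/G/1 queue. Anselmi and Walton [9] find the fixed timeout that minimizes the load of a queueing network. These criteria depend on one or two moments of the service time. With finitely many spares the whole distribution matters, and Theorem 4.7 shows that the distribution-free advantage of a fixed timeout does not extend to our profit criterion.

Miyazawa [10] and Miyazawa and Shanthikumar [11] compare loss probabilities of finite queues under the convex order. Those results do not cover our system, because emergency calls and extended visits make repair times and costs depend on the queue. Lu and Serfozo [12] study hysteretic control of an M/M/1 queue, where switches in both directions may depend freely on the queue length. Here one patience time distribution must serve at every queue length, so dynamic programming alone does not exclude randomization.

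We borrow four standard ideas: the sign-change rule of total positivity [13], comparison for monotone concave maps [14], the first-contact argument from maximum principles, and the link between DFR and the total time on test curve [15].

## 3 System Description and Mathematical Framework

We make the following assumptions.

1. There are $s+1$ identical units, with $s\ge1$. One operates while the other good units wait on cold standby. Switching is instantaneous and repair is perfect. The *backlog* is the number of failed units, and the system is down at backlog $s+1$.
2. Lifetimes are $\exp(\lambda)$, and expert repair times $Z$ are $\exp(\gamma)$. The regular repair time $Y$ has survival function $\bar H$ and a continuous hazard rate $h$, with $0<h\le\beta<\gamma$. The *exponential model* is the case $h\equiv\beta$.
3. One unit is repaired at a time. In the expert's absence, the next failed unit is assigned at once to the regular repairer, with a fresh patience time $T$ having distribution $G$ on $[0,\infty]$. All these times are independent.
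4. The expert is called when the patience time expires or the system goes down. She arrives at once and starts the repair afresh.
5. After each of her repairs, a *departure rule* decides whether she leaves or starts another. It may use coin tosses and everything observed since the backlog was last zero. She always leaves at backlog zero.
6. Net revenue accrues at rate $R>0$ while the system is up. The repairers cost $C_r$ and $C_e$ per unit of working time, with $0\le C_r\le C_e$. Each trip costs $C_l\ge0$.

A *policy* consists of $G$ and a departure rule. Under *level* $\mu\in[0,s]$, the expert leaves if the remaining backlog is at most $\lfloor\mu\rfloor$. She leaves with probability $\mu-\lfloor\mu\rfloor$ if it is $\lfloor\mu\rfloor+1$, and otherwise she stays. Level $0$ is MRE and level $s$ is SRE.

A *cycle* runs between successive returns to backlog zero. Every repair has bounded mean duration, and ends before the next failure with probability bounded away from zero. Hence the mean cycle length $L$ is finite. For $0\le j\le s$, define the following expectations per cycle:

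- $N_j$, the number of failures that find backlog at most $j$. This equals the number of repairs that leave backlog at most $j$.
- $B_j$, the number of assignments to the regular repairer made at backlog at most $j$.
- $M_j$, his working time at backlog at most $j$.
- $F_j$, the number of repairs he finishes during that time.
- $V_j$, the number of expert departures that leave backlog at most $j$.

Thus $N_0=1$ and $B_0=0$. Put $U_j=M_j-F_j/\gamma$ and $F_{s+1}=F_s$. We omit the subscript when it equals $s$. In particular, $V>0$ is the expected number of trips.

The expected up time is $N/\lambda$, and the expert's expected working time is $(N-F)/\gamma$. By the renewal reward theorem,

$$L=\frac1\lambda+U+\frac N\gamma,\qquad A_\infty=\frac{N}{\lambda L}. \tag{3.1}$$

Put $\eta_e=R\gamma/\lambda-C_e$ and $\eta_r=R\beta/\lambda-C_r$. Then

$$\omega L=\eta_e\frac{N-F}{\gamma}+\Big(\frac{RF}{\lambda}-C_rM\Big)-C_lV
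=\frac{\eta_eN}{\gamma}-C_rU+\frac{(C_e-C_r)F}{\gamma}-C_lV. \tag{3.2}$$

Suppose a second policy has $U'=U$, $N'\ge N$, $F'\ge F$ and $V'\le V$. Then (3.1) and (3.2) give

$$A_\infty'\ge A_\infty,\qquad \omega'-\omega\ge\frac{(N'-N)(\eta_e-\omega)}{\gamma L'}, \tag{3.3}$$

and the first inequality is strict if $N'>N$. Since $F\le\beta M$, equation (3.2) also shows that every policy has $\omega<\eta_e$ when

$$\eta_e>0\quad\text{and}\quad\eta_e\ge\eta_r. \tag{3.4}$$

Each repaired unit earns $R/\lambda$ on average. So (3.4) says that an hour of the expert's work is profitable, and at least as profitable as an hour of the regular repairer's.

Next we derive balance equations, for $1\le j\le s$. The count $N_j$ is $\lambda$ times the expected time at backlog at most $j$. Splitting this into idle, regular and expert time gives

$$N_j=1+\frac\lambda\gamma N_{j-1}+\lambda U_j. \tag{3.5}$$

Let $p_k(x)=e^{-\lambda x}(\lambda x)^k/k!$, let $\bar G(x)=P(T>x)$, and put $\Lambda_j(x;B)=\sum_{k=0}^{j-1}p_k(x)B_{j-k}$. Summing over assignments gives

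$$M_j=\int_0^\infty\bar G\bar H\,\Lambda_j(x;B)\,dx,\qquad F_j=\int_0^\infty\bar G\bar Hh\,\Lambda_j(x;B)\,dx. \tag{3.6}$$

Match each regular completion and each expert departure with the next assignment, matching the last one in the cycle with the first assignment. This gives $B_j=F_{j+1}+V_j$ and $1=F_1+V_0$. Under level $\mu$,

$$B_j=\min\{N_j,\ V+F_{j+1}\}. \tag{3.7}$$

Indeed, both terms are upper bounds. The first is attained for $j\le\lfloor\mu\rfloor$ and the second for $j\ge\lceil\mu\rceil$.

Let $S=Y$ if $Y\le T$, and $S=T+Z$ otherwise. Put $b_k=\lambda\int_0^\infty P(S>x)p_k(x)\,dx$. This is the probability of more than $k$ Poisson points during $S$, so $b_k$ is nonincreasing and $b_0<1$. Under an integer level $m$,

$$B_j\le1+\sum_{i=1}^jb_{j-i}B_i\quad\text{for } j\le m+1,\qquad\text{with equality for } j\le m. \tag{3.8}$$

To see this, consider a repair assigned to the regular repairer at backlog $i$. Whoever finishes it, it contains a failure finding backlog $i+k\le s$ with probability $b_k$, because an emergency call cannot precede that failure. All other repairs are begun by an expert who has stayed, at backlog above $m$. They contribute nothing to $N_j=B_j$ for $j\le m$, and at most $N_{m+1}-B_{m+1}$ to $N_{m+1}$.

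In the exponential model, (3.5) and (3.6) become

$$F_j=\sum_{i=1}^ja_{j-i}B_i,\qquad N_j=1+\frac\lambda\gamma N_{j-1}+cF_j,\qquad c=\frac\lambda\beta-\frac\lambda\gamma>0, \tag{3.9}$$

where

$$a_k=\int_0^\infty\beta e^{-\beta x}\bar G(x)p_k(x)\,dx=\frac{\beta\lambda^k}{(\lambda+\beta)^{k+1}}P(T>\Gamma_{k+1}).$$

Here $\Gamma_{k+1}$ is an independent sum of $k+1$ independent $\exp(\lambda+\beta)$ variables. Hence $a_k$ is nonincreasing, $ca_0<1$, and

$$\sum_{k<s}a_k\le\kappa:=1-\Big(\frac{\lambda}{\lambda+\beta}\Big)^s<1.$$

## 4 Limiting Availability and Limiting Profit Analysis

### 4.1 Two preliminary lemmas

The SRE case of the first lemma is a familiar property of the M/G/1 queue. We need it at every level.

**Lemma 4.1.** *The ratios $B_{j+1}/B_j$, $1\le j<s$, are at least $1$ and nonincreasing in $j$ under SRE. The same holds under every integer level $m$ in the exponential model.*

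*Proof.* The sequence $B_1,\dots,B_s$ is positive and nondecreasing. Let $2\le j<s$, and put $r=B_j/B_{j-1}$ and $d_i=B_{i+1}-rB_i$. Inductively, $d_i\ge0$ for $0\le i<j$, and $d_{j-1}=0$. We must show that $d_j\le0$.

If $j\le m$, which always holds under SRE, then (3.8) gives

$$d_j\le1-r+\sum_{i=0}^jb_{j-i}d_i\le1-r+\sum_{i=0}^{j-1}b_{j-1-i}d_i+b_0d_j=d_{j-1}+b_0d_j.$$

Hence $d_j\le0$.

If $j>m$, then $B_s=B_{s-1}$ by (3.7), so $d_{s-1}\le0$. For $j-1\le i\le s-2$, equations (3.7) and (3.9) give

$$d_i=z_i+\sum_{k=j}^{i+1}a_{i+1-k}d_k,\qquad z_i=(1-r)V+\sum_{k=0}^{j-1}a_{i+1-k}d_k.$$

The $z_i$ are nonincreasing. Suppose $d_j>0$. Then $z_{j-1}=-a_0d_j\le0$, so $d^*=\max_{j\le k<s}d_k$ satisfies $0<d^*\le\kappa d^*$. This is impossible. ∎

**Lemma 4.2.** *Let $B$ be positive, with ratios as in Lemma 4.1. Let $g$ be bounded and not almost everywhere zero, with $g\ge0$ on $[0,x_0)$ and $g\le0$ on $(x_0,\infty)$ for some $x_0\in[0,\infty]$. Put $q_j=\int_0^\infty g(x)\Lambda_j(x;B)\,dx$. If $1\le j<s$ and $q_j\le0$, then $q_{j+1}<q_j$.*

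*Proof.* Since $q_j\le0$, the point $x_0$ is finite. Let $\rho(x)=\Lambda_{j+1}(x;B)/\Lambda_j(x;B)$. It is the sum of two terms.

The first is an average of the ratios $B_{j+1-k}/B_{j-k}\ge1$, $0\le k<j$, with weights proportional to $p_k(x)B_{j-k}$. These ratios are nondecreasing in $k$, and the weights have a monotone likelihood ratio in $x$. So the average is nondecreasing in $x$. The second term is $p_j(x)B_1/\Lambda_j(x;B)$, which is strictly increasing. Therefore

$$q_{j+1}=\int_0^\infty g\,\Lambda_j\,\rho\,dx<\rho(x_0)q_j\le q_j.\qquad∎$$

### 4.2 Exponential model: DPT versus RPT

**Theorem 4.3.** *In the exponential model with $s\ge2$, take any RPT and any integer level $m$. There exist a DPT $t\in[0,\infty]$ and a level $\mu\in[0,s]$, both independent of the costs, for which*

$$U'=U,\qquad F'=F,\qquad V'\le V,\qquad N'>N.$$

*This policy has strictly higher limiting availability. It has strictly higher limiting profit whenever $\omega<\eta_e$, and in particular under (3.4).*

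*Proof.* Unmarked quantities belong to the given policy. We hold $V$ fixed and shorten a DPT until its balance equations first make contact with those of the given policy.

*Step 1: An auxiliary system.* Let $a^t_k$ be the coefficients for the DPT $t$. Given $y\in[0,\infty)^s$, compute $F_j(y)$ and $N_j(y)$ from (3.9), using $a^t$ and $y$ in place of $a$ and $B$. Define

$$\Psi_t(y)_j=\min\{N_j(y),\ V+F_{j+1}(y)\}.$$

This map is continuous and monotone. It sends $[0,V/(1-\kappa)]^s$ into itself, so it has a fixed point $B^t$.

Both branches are affine with positive constant terms. Hence $\Psi_t(\theta y)<\theta\Psi_t(y)$ in every coordinate when $\theta>1$. It follows that

$$y\le\Psi_t(y)\ \text{ and }\ y'\ge\Psi_t(y')\quad\Longrightarrow\quad y\le y'. \tag{4.1}$$

Otherwise $\theta=\max_jy_j/y'_j$ would exceed $1$, and $y\le\Psi_t(\theta y')<\theta y'$ would contradict its definition. So $B^t$ is unique. Being also bounded, it is continuous in $t\in[0,\infty]$. Write $F^t$ and $N^t$ for the associated vectors.

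Since $a^0\le a\le a^\infty$, equations (3.7) and (4.1) give $B^0\le B\le B^\infty$. Let $t$ be the smallest value with $B^t\ge B$. Write $\Delta B=B^t-B$, and define $\Delta F$ and $\Delta N$ likewise. Then $\Delta B\ge0$, and at least one of its coordinates is zero. Moreover,

$$\Delta F_j=q_j+\sum_{i=1}^ja^t_{j-i}\Delta B_i,\qquad \Delta N_j=\frac\lambda\gamma\Delta N_{j-1}+c\,\Delta F_j. \tag{4.2}$$

Here $q_j$ is as in Lemma 4.2, with $g(x)=\beta e^{-\beta x}(\mathbf 1\{x<t\}-\bar G(x))$. That lemma applies by Lemma 4.1 and because $G$ is not a point mass.

Put $Q_j=V-V_j+\Delta F_{j+1}$ for $0\le j\le s$. The two branches of $\Psi_t$ give

$$Q_j\ge\Delta B_j\quad(1\le j\le s),\qquad \Delta N_j\ge\Delta B_j\quad(1\le j\le m). \tag{4.3}$$

Also, $Q_{s-1}\ge Q_s=\Delta F_s\ge0$, and $Q_j=\Delta F_{j+1}$ for $j\ge m$.

*Step 2: We have $Q_j\ge a^t_0\Delta B_{j+1}$ for $0\le j<s$, with strict inequality if $j\le s-2$.* For $j=s-1$, this follows from $Q_{s-1}\ge Q_s\ge\Delta B_s$. Fix $j\le s-2$, and for $j\le i<s$ write

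$$Q_i=z_i+\sum_{k=j+1}^{i+1}a^t_{i+1-k}\Delta B_k,\qquad z_i=V-V_i+q_{i+1}+\sum_{k=1}^ja^t_{i+1-k}\Delta B_k.$$

We need $z_j>0$. If $z_j\le0$, then $q_{j+1}\le0$, so $q$ is strictly decreasing from there on by Lemma 4.2. The other terms of $z_i$ are nonincreasing in $i$. Hence $z_i<0$ for $j<i<s$.

Let $Q^*=\max_{k>j}Q_k\ge0$. By (4.3), $Q_i<\kappa Q^*$ for $j<i<s$. The same holds for $i=s$, because $Q_s\le Q_{s-1}$. This gives $Q^*<\kappa Q^*$, a contradiction.

*Step 3: We have $\Delta N_j>0$ for $1\le j\le s$.* First let $j\le\min(m,s-1)$. By (4.3), both $\Delta N_j$ and $\Delta N_{j-1}$ are nonnegative. Suppose $\Delta N_j=0$. Then (4.2) gives $\Delta F_j\le0$, and hence $q_j\le0$. By Lemma 4.2 and the monotonicity of $a^t_k$ in $k$,

$$\Delta F_{j+1}<\Delta F_j+a^t_0\Delta B_{j+1}\le a^t_0\Delta B_{j+1}.$$

If $j=m$, this contradicts Step 2. If $j<m$, it gives

$$\Delta B_{j+1}\le\Delta N_{j+1}=c\,\Delta F_{j+1}<ca^t_0\Delta B_{j+1},$$

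which contradicts $ca^t_0<1$.

For $m<j<s$, Step 2 gives $\Delta F_j>0$, so $\Delta N_j>0$ by (4.2) and induction. Finally, $\Delta N_s>0$ because $\Delta N_{s-1}>0$ and $\Delta F_s\ge0$.

*Step 4: We have $\Delta F_s=0$.* Take $j\ge1$ with $\Delta B_j=0$. Then $N^t_j>N_j\ge B_j=B^t_j$. So the second branch of $\Psi_t$ is active at $j$, which means $Q_j=0$. Step 2 forces $j\ge s-1$. Therefore $0\le\Delta F_s=Q_s\le Q_j=0$.

*Step 5: An actual policy realizes $B^t$.* Mark with $\circ$ the quantities of the MRE policy with DPT $t$. They satisfy $B^\circ_j=V^\circ+F^\circ_{j+1}$ and $1=V^\circ+F^\circ_1$. Thus $y'=(V/V^\circ)B^\circ$ satisfies $y'\ge\Psi_t(y')$, and (4.1) gives $B^t\le y'$. Since $\Delta F_1=\Delta N_1/c>0$,

$$1=V_0+F_1\le V+F^t_1\le\frac{V}{V^\circ}(V^\circ+F^\circ_1)=\frac V{V^\circ}.$$

So level $0$ uses at most $V$ trips per cycle.

The expected number of trips is continuous in the level, since it is computed from a finite absorbing Markov chain. Let $\mu$ be the largest level at which the DPT $t$ uses $V'\le V$ trips. Either $V'=V$, or $\mu=s$ and the first branch of (3.7) is active everywhere. In both cases the policy's vector $B'$ is a fixed point of $\Psi_t$. Hence $B'=B^t$, $F'=F$ and $N'>N$. Finally $U'=U$, because $\lambda U=cF$. Now apply (3.3). ∎

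### 4.3 Exponential model: the optimal policy

In the exponential model $F=\beta M$. By (3.2), we may therefore regard profit as accruing at rate $\eta_e$, $\eta_r$ or $0$ while the expert works, the regular repairer works or neither works, less $C_l$ per trip. The *excess* over $\omega$ is this profit minus $\omega$ times the elapsed time.

Fix $G$. Maximizing the expected excess in a cycle is a decision problem with finitely many states and actions, which terminates in bounded expected time under every rule. In such a problem, a nonrandomized stationary rule is optimal, the optimal values satisfy the optimality equations, and any stationary rule attaining the maxima in them is optimal [16].

Let $\omega_G$ be the best profit among the finitely many nonrandomized stationary rules. The maximal expected excess over $\omega_G$ is then zero. So $\omega_G$ is the best profit among all departure rules.

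**Lemma 4.4.** *If $\omega_G\le\eta_e$, then an integer level attains $\omega_G$.*

*Proof.* Write $\omega=\omega_G$. Let $v_e(j)$ be the optimal remaining excess when the expert is working at backlog $j$. Let $v_r(j)$ be the same at a fresh assignment to the regular repairer. Set $v_e(0)=v_r(0)=0$, and put

$$D_j=v_e(j)-v_r(j),\qquad \delta_j=\max\{v_e(j-1),v_r(j-1)\}-v_e(j).$$

Write $D^\pm=\max(\pm D,0)$. The expert's equations are

$$\gamma\delta_{s+1}=\omega-\eta_e,\qquad \gamma\delta_j=\omega-\eta_e+\lambda(\delta_{j+1}-D_j^-)\quad(1\le j\le s), \tag{4.4}$$

where $\delta_{j+1}-D_j^-=v_e(j)-v_e(j+1)$.

After an assignment at backlog $i$, the regular repairer spends expected time $w_{j-i}=a_{j-i}/\beta$ on that unit at backlog $j\le s$. Adding up the expected changes of value gives

$$v_r(i)=v_e(i)-C_l+\sum_{j=i}^sw_{j-i}\Big[\eta_r-\omega+\lambda\{v_e(j+1)-v_e(j)\}+\beta\{v_r(j-1)-v_e(j)+C_l\}\Big].$$

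By (4.4), this becomes

$$D_i=C_l+\sum_{j=i}^sw_{j-i}\big[\eta_e-\eta_r-\beta C_l+(\gamma-\beta)\delta_j+\beta D_{j-1}^+\big]. \tag{4.5}$$

If no $D_i$ is negative, MRE is optimal. Otherwise let $m$ be the largest index with $D_m<0$. It suffices to show that $D_i\le0$ for $i\le m$.

Let $\hat\delta$ solve (4.4) with the terms $D_j^-$ deleted. It is nondecreasing in $j$, because $\omega\le\eta_e$. Also $\delta\le\hat\delta$, with equality above $m$, and $\delta_m=\hat\delta_m+(\lambda/\gamma)D_m$. Define the nondecreasing sequence $f_j=\eta_e-\eta_r-\beta C_l+(\gamma-\beta)\hat\delta_j$. For $1\le i\le m$, put

$$\sigma_i=\sum_{j=i}^sw_{j-i}f_j,\qquad z_i=C_l+\sigma_i+\sum_{j=m+1}^sa_{j-i}D^+_{j-1}.$$

Equation (4.5) at $i=m$ gives $z_m\le(1-ca_0)D_m<0$. Hence $\sigma_m<0$, and so $f_m<0$. For $2\le i\le m$,

$$\sigma_{i-1}-\sigma_i=w_0f_{i-1}-\sum_{j=i}^s(w_{j-i}-w_{j-i+1})f_j\le w_{s-i+1}f_{i-1}\le0.$$

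The last sum in $z_i$ is also nondecreasing in $i$. So $z_i<0$ for all $i\le m$, and (4.5) yields

$$D_i\le z_i+\sum_{j=i}^ma_{j-i}D^+_{j-1}\le\kappa\max_{k\le m}D_k^+.$$

Since $\kappa<1$, this maximum is zero. ∎

The next lemma handles the remaining costs, for which voluntary calls do not pay.

**Lemma 4.5.** *If a policy has profit $\omega>0$ with $\omega\ge\eta_e$, then $T=\infty$ with some integer level has profit at least $\omega$.*

*Proof.* By (3.2), $\eta_r>\omega$. Define

$$\lambda\xi_0=-\omega,\qquad \lambda\xi_j=\eta_r-\omega+\beta\xi_{j-1}\quad(1\le j\le s),$$

$$\zeta_{s+1}=0,\qquad\gamma\zeta_j=\omega-\eta_e+\lambda\zeta_{j+1}\quad(0\le j\le s).$$

Then $\xi_j$ is the expected excess while the backlog passes from $j$ to $j+1$ under the regular repairer alone. Likewise, $-\zeta_j$ is the expected excess while the expert lowers it from $j+1$ to $j$.

The $\zeta_j$ are nonnegative and nonincreasing. The successive differences of $\xi$ all have one sign, so $\xi$ is either negative throughout or increasing. Hence $J=\{0\le j\le s:\xi_j\ge\zeta_j\}$ is either empty or of the form $\{m,\dots,s\}$.

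Put $\theta_j=\min(\xi_j,\zeta_j)$ and $\theta_{s+1}=0$. We claim that $\gamma\theta_{j-1}-\lambda\theta_j\le\omega-\eta_e$ for $1\le j\le s+1$. There are three cases.

- If $\theta_j=\zeta_j$, the claim follows from $\theta_{j-1}\le\zeta_{j-1}$.
- If $\theta_j=\xi_j$ and $\xi_{j-1}\le0$, the left side is at most $(\gamma-\beta)\xi_{j-1}-(\eta_r-\omega)<0$.
- If $\theta_j=\xi_j$ and $\xi_{j-1}>0$, then $0<\xi_{j-1}<\xi_j\le\zeta_j\le\zeta_{j-1}$. The left side is at most $(\gamma-\lambda)^+\zeta_j\le\omega-\eta_e$.

Give backlog $j$ the potential $-\sum_{i<j}\xi_i$ when the expert is absent, and $-\sum_{i<j}\theta_i$ when she is present. The excess rate plus the drift of this potential is zero in her absence. By the claim, it is nonpositive in her presence. A call raises the potential by at most $K=\sum_{j\in J}(\xi_j-\zeta_j)$, and a departure does not raise it. The given policy has zero expected excess per cycle, so

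$$0\le(K-C_l)V.$$

If $J$ were empty, the claim would be strict at backlog $s+1$, where the system spends positive expected time. That would give $0<-C_lV$, which is false. Thus $J=\{m,\dots,s\}$ and $K\ge C_l$. But $K-C_l$ is exactly the expected excess between successive departures under $T=\infty$ and level $m$. ∎

**Theorem 4.6.** *In the exponential model, let $s\ge1$ and suppose some policy has positive profit. Then the maximum of $\omega$ over all patience time distributions and departure rules is attained by a DPT $t\in[0,\infty]$ with an integer level. If $s\ge2$ and (3.4) holds, no RPT attains it.*

*Proof.* Take a profitable policy with patience time distribution $G$. If $\omega_G\ge\eta_e$, Lemma 4.5 gives a policy of the stated form that is at least as good.

If $\omega_G<\eta_e$, Lemma 4.4 lets us pass to an integer level. Suppose $G$ is not a point mass. For $s\ge2$, Theorem 4.3 gives a strictly better DPT policy. For $s=1$, the DPT with the same $a_0$ has the same profit, by (3.7) and (3.9). Applying Lemma 4.4 or 4.5 to the new policy gives a DPT with an integer level, without loss.

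Finally, there are finitely many integer levels, and for each of them $\omega$ is continuous in $t\in[0,\infty]$. So the maximum is attained. ∎

### 4.4 General regular repair time under SRE

Under SRE we have $V=N-F$. So in (3.2)–(3.4) we may replace $C_e$ by $C_e+\gamma C_l$, set $C_l=0$, and drop the condition on $V'$. Condition (3.4) becomes

$$\eta_e-\gamma C_l>0\quad\text{and}\quad\eta_e-\gamma C_l\ge\eta_r. \tag{4.6}$$

It holds whenever $R$ is large enough.

**Theorem 4.7.** *Fix $\gamma$ and a regular repair time as in Assumption 2. Under SRE, the following are equivalent.*

*(a) The regular repair time is DFR; that is, $h$ is nonincreasing.*

*(b) For every $s$, every $\lambda$, all costs satisfying (4.6) and every RPT, some DPT earns at least as much limiting profit.*

*Under (a), the DPT can be chosen independently of these costs, and for $s\ge2$ it strictly raises both $A_\infty$ and $\omega$. If (a) fails, there exist $\lambda$, costs satisfying (4.6) and a two-valued RPT whose profit exceeds that of every DPT by a fixed positive amount for all large $s$.*

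*Proof.* Under SRE, $B_j=N_j$ for $j\ge1$, and (3.8) reads

$$N_j=1+\sum_{i=1}^jb_{j-i}N_i. \tag{4.7}$$

In this proof, a superscript $t$ refers to SRE with DPT $t$. We have

$$P(S^t>x)=\bar H(\min(x,t))\,e^{-\gamma(x-t)^+}.$$

Since $h<\gamma$, this is nondecreasing in $t$, and strictly increasing for $t<x$. Hence each $N^t_j$, $j\ge1$, is continuous and strictly increasing in $t$. Also $P(S>x)=\int P(S^u>x)\,dG(u)$, so $N^0_j\le N_j\le N^\infty_j$.

*Suppose (a) holds.* Let $G$ be an RPT. Let $t_1$ be the smallest $t$ with $N^t_j\ge N_j$ for all $j$, and put $\Delta N_j=N^{t_1}_j-N_j$. At least one of $\Delta N_1,\dots,\Delta N_s$ is zero.

For every $u$, the ratio $P(S^u>x)/P(S^{t_1}>x)$ is at most $1$ for $x\le t_1$, and nondecreasing in $x$ thereafter. So

$$g(x)=\lambda\{P(S^{t_1}>x)-P(S>x)\}$$

has the sign pattern required by Lemma 4.2. This continuous function is not identically zero. Otherwise, taking $x\le t_1$ would exclude mass of $G$ below $t_1$, and then taking $x>t_1$ would exclude mass above it.

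By (4.7), $\Delta N_j=q_j+\sum_{i\le j}b^{t_1}_{j-i}\Delta N_i$. If $\Delta N_j=0$ for some $1\le j<s$, then $q_j\le0$, and Lemma 4.2 gives

$$\Delta N_{j+1}<\Delta N_j+b^{t_1}_0\Delta N_{j+1}=b^{t_1}_0\Delta N_{j+1}.$$

This is impossible. Thus $\Delta N_s=0$, and $\Delta N_j>0$ for $1\le j<s$. By (3.5), $U^{t_1}\le U$, with strict inequality if $s\ge2$.

By (3.6), $U^\infty\ge U$. So some $t\ge t_1$ has $U^t=U$. For this $t$ we have $N^t_j\ge N_j$ for all $j$, and $N^t_s>N_s$ if $s\ge2$.

It remains to compare $F$. Let $r=h(t)/(1-h(t)/\gamma)$, taking the limit if $t=\infty$. By (a), the function $\phi=\bar H\{h-r(1-h/\gamma)\}$ is nonnegative before $t$ and nonpositive after it. Hence (3.6) gives

$$F^t-rU^t=\int_0^t\phi\,\Lambda_s(x;B^t)\,dx\ge\int_0^t\phi\,\Lambda_s(x;B)\,dx\ge\int_0^\infty\bar G\phi\,\Lambda_s(x;B)\,dx=F-rU.$$

So $F^t\ge F$. Now (3.3) and (4.6) prove (b) and the strict inequalities.

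*Suppose (a) fails.* The mean

$$E[S^t]=\frac1\gamma+\int_0^t\bar H(1-h/\gamma)\,dx$$

is strictly increasing in $t$. As a function of this mean, $P(Y\le t)$ has derivative $h/(1-h/\gamma)$, so it is not concave. Hence there are a two-valued $T$ and a finite $t_0$ with

$$E[S]=E[S^{t_0}],\qquad P(Y\le T)>P(Y\le t_0).$$

Choose a finite $t_2>t_0$ with $P(Y\le t_2)<P(Y\le T)$. Then choose $\lambda$ with $\lambda E[S]<1<\lambda E[S^{t_2}]$. Take $C_r=C_l=0$, $C_e=\gamma$ and $R>\lambda$.

For any patience time, let $y=1-N_{s-1}/N_s$ be the proportion of repairs during which the system fails. Let $\pi=1-F/N$ be the proportion finished by the expert. Each down period has mean $1/\gamma$, so

$$A_\infty=\frac1{1+\lambda y/\gamma},\qquad\omega=A_\infty(R-\lambda\pi). \tag{4.8}$$

Note that the solution of (4.7) does not depend on $s$.

For the chosen RPT, $\sum_kb_k=\lambda E[S]<1$. So $N_j$ increases to a finite limit, and $y\to0$ as $s\to\infty$. Since $P(Y>T)\le\pi\le P(Y>T)+y$, its profit tends to

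$$\omega_0=R-\lambda P(Y>T).$$

Every DPT $t\le t_2$ has $\pi\ge P(Y>t_2)$. Its profit is therefore at most $R-\lambda P(Y>t_2)<\omega_0$, for every $s$.

For a DPT $t\ge t_2$, Lemma 4.1 shows that $N^t_{j+1}/N^t_j$ decreases to a limit $r_t\ge1$. Dividing (4.7) by $N^t_j$ and applying Fatou's lemma gives

$$\sum_kb^{t_2}_kr_t^{-k}\le\sum_kb^t_kr_t^{-k}\le1.$$

Since $\sum_kb_k^{t_2}>1$, there is an $r_*>1$ such that $r_t\ge r_*$ for all $t\ge t_2$. Thus $y\ge1-1/r_*$ for $s\ge2$. By (4.8), $\omega\le(1-\varepsilon)R$, where $\varepsilon>0$ does not depend on $s$, $t$ or $R$.

Finally, choose $R>\lambda/\varepsilon$ large enough for (4.6). Then $(1-\varepsilon)R<R-\lambda\le\omega_0$. Both bounds on the DPT profits lie strictly below $\omega_0$ and are independent of $s$. ∎

## 5 Comparison of Models

**One spare.** Under SRE with $s=1$, equations (3.6) and (4.7) show that $1/N$, $U/N$ and $F/N$ are affine in $G$. So $\omega$ is a ratio of two integrals against $G$, and some DPT does at least as well as any given RPT. No DFR assumption is needed. The distinction in Theorem 4.7 therefore cannot be seen with one spare.

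**Two spares under MRE.** Theorem 4.3 may change the expert's level. For the two-spare exponential model of [1], we can keep MRE. Here $B_1=B_2=1/(1-a_1)$, and

$$F_2=\frac{a_0+a_1}{1-a_1},\qquad F_1=F_2-\frac{a_1}{1-a_1},\qquad V=1-F_1.$$

Given an RPT, choose by continuity a DPT $t$ with the same $F_2$. If $a_0^t\le a_0$, then Lemma 4.2 with constant $B$ gives $a_1^t<a_1$, which would make $F_2$ smaller. So $a^t_0>a_0$, and equality of $F_2$ forces $a^t_1<a_1$. Hence $F_1$ and $N$ rise, while $V$ falls. By (3.3), the DPT strictly improves availability, and it strictly improves profit under (3.4).

For illustration, take the parameters of [1]: $\lambda=0.5$, $\beta=0.35$, $\gamma=0.75$, $R=20$, $C_r=1$, $C_e=5$ and $C_l=3$. They satisfy both (3.4) and (4.6).

| Patience time under MRE | $A_\infty$ | $\omega$ |
|---|---|---|
| Exponential with rate $0.3$ | 0.8444 | 14.07 |
| Matching DPT, $t\approx1.89$ | 0.8459 | 14.10 |

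The first row agrees with [1], but the second differs from its DPT curves. Under MRE, the elapsed patience time on entering backlog two has density proportional to $e^{-(\lambda+\beta)x}$ on $[0,t]$. The formula for $P_{45}$ in [1] uses $\lambda e^{-\lambda x}$ instead.

**Two spares can favor an RPT.** Consider SRE with $s=2$, $\lambda=1$, $\gamma=4$, $R=22$, $C_r=0$, $C_e=8$ and $C_l=1$. Let the regular repair take exactly one time unit. This lies outside Assumption 2, but the derivations of (4.7) and of the availability in (4.8) still apply. They give

$$y=\frac{b_1}{1-b_0+b_1},\qquad\omega=\frac{22-3\pi}{1+y/4}.$$

Let $T=\infty$ with probability $p$, and $T=0$ otherwise. A proportion $y$ of repairs start at backlog two, and the rest start at backlog one. Hence

$$b_0=p(1-e^{-1})+\frac{1-p}{5},\qquad b_1=p(1-2e^{-1})+\frac{1-p}{25},\qquad\pi=1-p(2-y)e^{-1}.$$

| Patience time under SRE | $y$ | $\pi$ | $\omega$ |
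|---|---|---|---|
| $T=0$ | 0.0476 | 1 | 18.776 |
| $T=\infty$ | 0.4180 | 0.4180 | 18.783 |
| Fair coin between the two | 0.2067 | 0.6701 | 19.008 |

A DPT $t\ge1$ behaves exactly like $T=\infty$. A DPT with $0<t<1$ has $\pi=1$ and a larger $y$ than $T=0$. So the fair coin beats every DPT.

## 6 Concluding Remarks

In the exponential model with a profitable policy, the search over all patience time distributions and departure rules reduces to $s+1$ one-dimensional searches, one for each level. This proves, for any number of spares and with the level chosen optimally, the preference for a DPT that [1] observed numerically. Under SRE and the hypotheses of Theorem 4.7, that preference holds universally for DFR repair times and for no others. The exponential distribution lies on the boundary of this class.

Three questions remain open.

(i) If the expert must follow MRE and $s\ge3$, is a DPT still optimal in the exponential model? Theorem 4.3 does not settle this, since its improvement may use a different level.

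(ii) Does Theorem 4.6 extend to DFR regular repair times? We have treated them only under SRE.

(iii) Which results survive when lifetimes or expert repair times are not exponential? Our balance equations use both assumptions.
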